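\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\eps{\varepsilon}
\newcommand\E{\mathbb{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\cD{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\cU{\mathcal{U}}
\newcommand\cX{\mathcal{X}}
\newcommand\bB{\mathbf{B}}
\newcommand\bP{\mathbf{P}}
\newcommand\bY{\mathbf{Y}}
\newcommand\bZ{\mathbf{Z}}
\newcommand\one{\mathbf{1}}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\Ber{\operatorname{Ber}}
\newcommand\rank{\operatorname{rank}}
\newcommand\poly{\operatorname{poly}}
\newcommand\av[1]{\left\langle #1\right\rangle}
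\newcommand\dpm{\textsc{dpm}}

\title{The Descending Price Mechanism for Submodular Maximization\\
under Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many selection tasks in machine learning ask for a set of $k$ items, or an
independent set in a matroid of rank $k$, that maximizes a monotone submodular
function of sensitive data. If each of $n$ individuals can change the function
by $1/n$, then $\eps$-differential privacy forces an additive error of about
$k/(\eps n)$. The exponential mechanism attains this error, but takes
exponential time.

Published efficient algorithms either require the objective to be a sum over
individuals, or have error that grows like $k^2$ under pure privacy and like
$k^{3/2}$ under approximate privacy. We close this gap up to logarithmic
factors, under \emph{pure} privacy and for every low-sensitivity monotone
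submodular objective. For any fixed $\eta>0$, our algorithm has approximation
ratio $1-1/e-\eta$ and additive error $\tilde O(k/(\eps n))$, and it runs in
expected polynomial time. The same guarantee holds under a knapsack constraint.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} limits the influence that one person's
record can have on the output of a learning algorithm. Its strongest form, pure
differential privacy, imposes the limit on every output, however unlikely. The
best accuracy possible under this requirement is often easy to determine,
because the exponential mechanism~\cite{MT07} attains it. It is usually much
harder to tell whether an efficient algorithm can do as well.

We study this question for \emph{private submodular maximization}. A dataset
$D$ of $n$ records determines a monotone submodular function $f_D$ on the
subsets of a universe of $K$ items, and replacing a record changes each value
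of $f_D$ by at most $1/n$. The task is to output a set of large value that has
at most $k$ items or, more generally, is independent in a matroid of rank $k$.
Feature selection, data summarization and facility location all take this
form~\cite{GLMRT10,MBKK17}.

Up to logarithms, the best additive error under $\eps$-differential privacy is
$k/(\eps n)$. Efficient algorithms reach it when $f_D$ is \emph{decomposable},
that is, an average of one submodular function per
individual~\cite{GLMRT10,CNZ21,GKKMS24}. For general objectives, the private
greedy algorithm of~\cite{MBKK17} has error $k^2/(\eps n)$, or
$k^{3/2}/(\eps n)$ if approximate privacy is allowed. The gap is noted
in~\cite{CNZ21,CNN23} and, most recently, in~\cite{ZM26}, where $k^{3/2}$ is
still the best dependence known in polynomial time.

We show that error $\tilde O(k/(\eps n))$ is attainable for all such
objectives, with pure privacy, in expected polynomial time. Our algorithm, the
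\emph{descending price mechanism}, buys items in large batches at a slowly
falling price. Each batch comes from one call to the exponential mechanism over
\emph{all subsets} of the available items. There are only polylogarithmically
many calls, so privacy follows from basic composition
(Theorem~\ref{thm:privacy}). The slow descent of the price gives the ratio
$1-1/e-\eta$ (Theorem~\ref{thm:utility}).

The main work is to sample the batches (Theorem~\ref{thm:time}), and it rests
on two observations. First, a simple Markov chain mixes rapidly if a typical
batch hardly changes any marginal value. The mechanism brings this situation
about by itself. It commits to many batches at each price, with a slightly
random weight, and the effect of one more batch is lost in that randomness.
Second, failures are cheap to repair. A purely private algorithm cannot simply
give up after an unlucky history. We show that rapid mixing can always be
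restored by conditioning on a set of exceptional items. This costs time
exponential in the size and value of the set, but the probability of needing
such a set decays at a faster exponential rate.

We then apply the mechanism to feature selection by joint entropy, and to
selection under a knapsack constraint, where it removes the factor $\sqrt k$
left by~\cite{ZM26}.

\section{Background}

\subsection{Definitions of Privacy and Submodular Maximization}

Datasets $D,D'\in\cX^n$ are \emph{neighbors} if they agree in all but one
record.

\begin{definition}[Pure differential privacy~\cite{DMNS06}]
An algorithm $\cA$ is \emph{$\eps$-differentially private} if
$\Pr(\cA(D)\in E)\le e^\eps\Pr(\cA(D')\in E)$ for all neighbors $D,D'$ and all
events $E$.
\end{definition}

\emph{Approximate} privacy allows an extra term $\delta$ on the right. As
usual, the definition concerns the output and not the running time.

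Let $\cU=\{1,\dots,K\}$. For a set function $g$, write
$g(A\mid S)=g(A\cup S)-g(S)$, and identify an item $e$ with $\{e\}$. The
function is \emph{monotone submodular} if every $g(e\mid S)$ is non-negative
and non-increasing in $S$.

\begin{definition}[Private submodular maximization]
We are given a public matroid on $\cU$ of rank $k\ge1$, and oracle access to
$f_D:2^\cU\to[0,1]$. For every $D\in\cX^n$ the function $f_D$ is monotone
submodular, and $|f_D(S)-f_{D'}(S)|\le1/n$ for all $S\subseteq\cU$ and all
neighbors $D,D'$. The goal is to privately output an independent set whose
value is close to the largest value $\OPT$ of an independent set.
\end{definition}

Throughout, $\eps\in(0,1]$, and $\tilde O$ hides powers of $\log(Kn)$. Even
without privacy, polynomially many oracle calls cannot give a constant ratio
above $1-1/e$~\cite{NW78}.

\subsection{Previous Algorithms for Private Submodular Maximization}

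The exponential mechanism over independent sets has additive error
$O(k\log K/(\eps n))$, but its range can have $K^{\Omega(k)}$ elements. The
private greedy algorithm~\cite{MBKK17} selects one item at a time, with privacy
budget $\eps/k$ per item. Its additive error is $O(k^2\log K/(\eps n))$, and
its ratio is $1-1/e$ for a cardinality constraint and $1/2$ for a matroid.
Under approximate privacy, advanced composition reduces $k^2$ to
$k^{3/2}\sqrt{\log(1/\delta)}$. The continuous greedy algorithm of~\cite{RY20}
reaches ratio $1-1/e$ for matroids, with a larger additive error.

For decomposable objectives, each individual's marginal gains have a bounded
sum, and the cost of composition can be avoided. This was shown under
approximate privacy in~\cite{GLMRT10} and extended to matroids in~\cite{CNZ21}.
The work of~\cite{GKKMS24} obtains pure privacy by subsampling individuals,
with ratio $1-1/e-\eta$ and error $\tilde O(k/(\eta\eps n))$. In our setting
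$f_D-f_{D'}$ need be neither monotone nor submodular, and these analyses do not
apply.

Error linear in $k$ is necessary even if a constant factor may be lost.

\begin{proposition}[Lower bound]\label{prop:lb}
Let $K\ge4k$ and
$s=\min\{\lfloor n/k\rfloor,\lfloor\eps^{-1}\ln(K/4k)\rfloor\}$. There is an
objective as above such that, for every $\eps$-differentially private $\cA$
that outputs at most $k$ items, some dataset $D$ has $\OPT=ks/n$ and
$\E f_D(\cA(D))\le\OPT/4$.
\end{proposition}

This is a version of the packing bound of~\cite{GLMRT10}. Its short proof is
included in Appendix~\ref{app:rest}.

\section{The Descending Price Mechanism}

Fix $\eta\in(0,1/10]$ such that $1/\eta$ is an integer. For a sufficiently
large absolute constant $C_0$, let
\begin{equation}\label{eq:params}
  q=\frac1\eta\left\lceil C_0\ln\frac{Kn}{\eta}\right\rceil,\qquad
  \theta=q^{-3},\qquad L=q^4,\qquad
  \tau_{\min}=\frac{24q^9}{\eta^2\eps n}.
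\end{equation}
Note that $\tau_{\min}\ge1/n$. We assume $\tau_{\min}\le1$, since otherwise the
empty set meets all of our guarantees.

For a vector $a$ of probabilities, $\Ber(a)$ is the random set that contains
each $e$ independently with probability $a_e$. The \emph{thinning} $B[\rho]$
keeps each member of a set $B$ independently with probability $\rho$. The
symbol $\zeta$ denotes a uniform variable on $[\theta,(1+\eta)\theta]$.
Brackets $\av{\cdot}$ average over the thinnings, the sets $\Ber(a)$ and the
variable $\zeta$ written inside them, \emph{with everything else held fixed}.

\subsection{Batches}

Let $g$ be monotone submodular, let $U\subseteq\cU$ be a set of available
items, and let $\tau>0$ be a price. The \emph{batch distribution} on subsets
$B\subseteq U$ is
\begin{equation}\label{eq:batch}
  \pi_{g,U,\tau}(B)\propto
  \exp\left(q\left(\frac{\Phi_g(B)}{\theta\tau}-|B|\right)\right),
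  \qquad
  \Phi_g(B)=2\int_0^1\av{g(B[u\theta])}\,du .
\end{equation}
If $g$ were additive, items would enter the batch independently, and an item of
value $w$ would have odds
\[
  \omega_\tau(w)=\exp\bigl(q(w/\tau-1)\bigr).
\]
The following condition says that this picture is roughly correct once we
condition on a set $T$.

\begin{condition}[Certificate]\label{cond:cert}
For $T\subseteq\cU$ and $e\in U$, let $a_e=\min\{1,\omega_\tau(g(e\mid T))\}$.
For $\lambda\in\{1,2\}$, the set $T$ is a \emph{$\lambda$-certificate} for
$(g,U,\tau)$ if every $e\in U$ satisfies
\[
  g(e\mid T)\le3\lambda\tau
  \qquad\text{and}\qquad
  g(e\mid T)-\av{g(e\mid T\cup\Ber(\theta a))}\le\frac{\lambda\tau}{32q}.
\]
The \emph{defect} $\kappa(g,U,\tau)$ is the least integer $j\ge0$ such that
some $1$-certificate has $|T|\le j$ and $g(T\mid\emptyset)\le j\tau$.
\end{condition}

The set $\cU$ is always a $1$-certificate, so the defect is finite. We will
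sample a batch in time $\exp(4q^4\kappa)$ times a polynomial. The certificate
depends on the data, but it is never released.

\subsection{Algorithm}

The mechanism, \dpm{} for short, is Algorithm~\ref{alg:dpm}. It has $1/\eta$
phases. Each phase adds to a fractional solution $x$ a vector from $\eta$ times
the matroid polytope. Call $z\in\mathbb Z_{\ge0}^{\cU}$ \emph{feasible} if
\[
  z(S):=\sum_{e\in S}z_e\le(\eta/\theta)\rank(S)
  \qquad\text{for all }S\subseteq\cU .
\]
The number $\eta/\theta$ is an integer, and feasibility can be tested in
polynomial time~\cite{Cun84}.

A phase has one round for each of the prices
$\tau_t=2(1+\eta/(2q))^{1-t}$, $t=1,\dots,t^*$, where $t^*$ is the last index
with $\tau_t\ge\tau_{\min}$. Thus $t^*\le q^3$ and $\tau_{t^*}\le2\tau_{\min}$.
A round draws $L$ batches. We record the presence of item $e$ in batch $s$ by a
\emph{token} $(s,e)$. Tokens are thinned individually. Inside a set function, a
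set of tokens stands for the set of their items.

\begin{algorithm}[t]
\caption{The descending price mechanism $\dpm(\eps,\eta,D)$}\label{alg:dpm}
\begin{algorithmic}[1]
\STATE Let $g:=f_D$ and $x:=0$.
\FOR{each of $1/\eta$ phases}
  \STATE Let $z:=0$.
  \FOR{$t=1,\dots,t^*$}
    \STATE Let $U:=\{e:z+\one_e\text{ is feasible}\}$.
      \COMMENT{The open items.}
    \STATE Draw $B_1,\dots,B_L$ independently from $\pi_{g,U,\tau_t}$, and let
      $\bB:=\{(s,e):e\in B_s\}$.
    \STATE Go through $(s,e)\in\bB$ in lexicographic order. If $z+\one_e$ is
      feasible, \emph{accept} the token and set $z:=z+\one_e$. Otherwise
      \emph{reject} it.
    \STATE Replace $g$ by the function $g^+(S):=\av{g(S\cup\bB[\zeta])}$.
  \ENDFOR
  \STATE Let $x:=x+\theta z$.
\ENDFOR
\RETURN the result of swap rounding applied to $x$.
\end{algorithmic}
\end{algorithm}

At all times, $g(S)$ is the average of $f_D(S\cup R)$, where $R$ is the union
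of independent thinnings $\bB[\zeta]$, one for each past round. So $g$ is
monotone submodular with values in $[0,1]$, and its marginals can only decrease
over time.

The final $x$ lies in the matroid polytope. Swap rounding~\cite{CVZ10} takes
polynomial time, does not access the objective, and returns an independent set
$S$ with $\E f(S)\ge\av{f(\Ber(x))}$ for every monotone submodular $f$.

\subsection{Privacy, Utility and Running Time Guarantees}

The next three theorems are proved in Appendices~\ref{app:privacy},
\ref{app:utility} and~\ref{app:time}.

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
\dpm{} is $(\eps/2)$-differentially private.
\end{theorem}

\begin{theorem}[Utility guarantee]\label{thm:utility}
The output $S$ of \dpm{} is independent, and
$\E f_D(S)\ge(1-1/e-O(\eta))\OPT-O(k\tau_{\min})$.
\end{theorem}

\begin{theorem}[Running time guarantee]\label{thm:time}
There is an algorithm that, on every dataset, runs in expected time
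$\poly(K,n,1/\eta)$ and gives every output a probability within a factor
$\exp(\pm\min\{\eps/4,\eta\})$ of its probability under \dpm.
\end{theorem}

The error in Theorem~\ref{thm:time} is multiplicative. It adds at most $\eps/2$
to the privacy parameter and costs a factor of at most $e^\eta$ in expected
value. This proves our main result.

\begin{theorem}\label{thm:main}
There is an $\eps$-differentially private algorithm for private submodular
maximization that runs in expected time $\poly(K,n,1/\eta)$ and returns an
independent set $S$ with
\begin{equation}\label{eq:main}
  \E f_D(S)\ge\left(1-\frac1e-O(\eta)\right)\OPT
  -O\left(\frac{k\log^9(Kn/\eta)}{\eta^{11}\,\eps n}\right).
\end{equation}
\end{theorem}

\begin{remark}
For fixed $\eta$, the additive error matches Proposition~\ref{prop:lb} up to
logarithmic factors. We have not optimized these factors, and~\eqref{eq:main}
improves on the error of the greedy algorithm only when $k$ exceeds a fixed
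power of $\log(Kn)$.
\end{remark}

\section{Illustrative Applications}

\subsection{Private Feature Selection}

Suppose each record consists of $K$ discrete features. A standard unsupervised
criterion selects the $k$ features $S$ with the largest empirical joint entropy
$H_D(S)$. This function is monotone submodular, and it is not an average over
individuals.

Write $H_D(S)=\ln n-\frac1n\sum_v n_v\ln n_v$, where $n_v$ counts the records
that equal $v$ on $S$. The increments of $y\ln y$ on $\{0,\dots,n\}$ lie in
$[0,1+\ln n]$. Replacing a record raises one count and lowers another. Hence
Theorem~\ref{thm:main} applies to $H_D/(1+\ln n)$.

\begin{corollary}
For each fixed $\eta>0$, an $\eps$-differentially private algorithm selects, in
expected polynomial time, at most $k$ features $S$ with
\[
  \E H_D(S)\ge(1-1/e-\eta)\max_{|S'|\le k}H_D(S')-\tilde O(k/(\eps n)).
\]
\end{corollary}

So $\tilde O(k/\eps)$ records make the additive loss a small constant. The
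guarantee for private greedy selection requires about $k^2/\eps$ records.

\subsection{Private Selection under a Budget}

Now let the items have public positive costs, and allow the sets whose total
cost is at most $1$. Let $k$ be the largest size, and $\OPT$ the largest value,
of an allowed set. The additive error of~\cite{ZM26} for this problem exceeds
the known lower bounds by a factor $\tilde O(\sqrt k)$. We remove this factor
by covering the problem with polynomially many partition matroids.

\begin{corollary}\label{cor:knapsack}
Under a knapsack constraint, an $\eps$-differentially private algorithm returns
an allowed set satisfying~\eqref{eq:main}, in expected time
$(2K)^{\poly(1/\eta)}\poly(n)$.
\end{corollary}

The proof is in Appendix~\ref{app:rest}.

\section{Additional Related Work}

Private submodular maximization has also been studied for objectives of bounded
curvature~\cite{SF21} and in the streaming model~\cite{CNN23}. The latter paper
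shows that error linear in $k$ remains necessary under approximate privacy.

The outer structure of \dpm{} is the continuous greedy algorithm~\cite{CCPV11}
with decreasing thresholds~\cite{BV14}. Selecting many items per round is the
subject of work on adaptive complexity~\cite{BS18,CQ19,ENV19}, and limiting
overshoot by slow multiplicative growth goes back to~\cite{LN93}. Few rounds do
not by themselves give privacy, because a round may examine all $K$ marginal
values. The score $\Phi_g$ resembles the non-oblivious potential
of~\cite{FW14}, although we use it to bound interactions between items.

Our mixing proof combines path coupling~\cite{BD97} with a burn-in period, as
in~\cite{DF03}, and with a dominating birth and death process, as
in~\cite{KM00}. The random splitting in Lemma~\ref{lem:cert} is a form of the
symmetrization argument of~\cite{VC71}. The reduction for knapsacks uses the
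standard devices of partial enumeration~\cite{Svi04} and rounding of costs,
together with the selection theorem of~\cite{LT19}.

\section{Conclusion and Future Work}

Up to logarithmic factors and an arbitrarily small loss in the ratio, efficient
private maximization of a monotone submodular function needs neither
decomposability nor a relaxation of privacy. Our running time is polynomial in
expectation on every input. We do not know whether the same error is possible
with pure privacy in worst-case polynomial time. It would also be valuable to
reduce the logarithmic factors and to treat non-monotone objectives.

\appendix

\section{Privacy Analysis}\label{app:privacy}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Fix the batches drawn so far. They determine $U$ and the distribution of $R$,
without reference to $D$. Replacing a record therefore changes each $g(S)$ by
at most $1/n$, and each exponent in~\eqref{eq:batch} by at most
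$2q/(\theta\tau_tn)$. After normalization, the logarithm of the probability of
a batch changes by at most twice this amount. Since
$\sum_t1/\tau_t\le3q/(\eta\tau_{\min})$, the whole sequence of batches is
private with parameter
\[
  \frac1\eta\cdot L\cdot\frac{4q}{\theta n}\cdot\frac{3q}{\eta\tau_{\min}}
  =\frac{12q^9}{\eta^2n\tau_{\min}}=\frac\eps2 .
\]
The output is computed from this sequence without further access to $D$.
\end{proof}

\section{Utility Analysis}\label{app:utility}

From now on, $c$ and $C$ denote positive absolute constants that do not depend
on $C_0$ and may change from line to line. By~\eqref{eq:params}, for any given
$c$ and $C$, a large enough $C_0$ ensures
\begin{equation}\label{eq:small}
  q\ge C\qquad\text{and}\qquad(Knq)^Ce^{-c\eta q}\le1 .
\end{equation}
We use this for finitely many pairs $(c,C)$, along with $q\ge1/\eta$ and
$\theta L=q$.

\subsection{The Odds of an Item}

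For a distribution $\pi$ on sets, the \emph{odds} of $e$ at $B$ are
$r_e(B)=\pi(B\cup e)/\pi(B\setminus e)$. Given the rest of the set, $e$ is
present with probability $r_e(B)/(1+r_e(B))$.

\begin{lemma}\label{lem:odds}
The odds of $\pi_{g,U,\tau}$ have the following properties for each $e\in U$.
\begin{enumerate}
\item[(a)] $r_e(B)$ is non-increasing in $B$, and
$\omega_\tau(\av{g(e\mid B[\theta])})\le r_e(B)\le
r_e(\emptyset)=\omega_\tau(g(e\mid\emptyset))$.
\item[(b)] If $e\notin B$, then
$\displaystyle\sum_{i\in B}\ln\frac{r_i(B)}{r_i(B\cup e)}\le
\frac{2q}\tau\bigl(g(e\mid\emptyset)-\av{g(e\mid B[\theta])}\bigr)$.
\end{enumerate}
Moreover, let $g^+$ be the update of $g$ by any batches $B_1,\dots,B_L$.
\begin{enumerate}
\item[(c)] $r_e(B_s\cup P)\ge\omega_\tau(\av{g^+(e\mid P[\theta])})$ for all
$s$ and all $P\subseteq U$.
\item[(d)] If $e$ lies in at least $L/4$ of the batches, then
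$g^+(e\mid\emptyset)<1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:batch}, $r_e(B)=\omega_\tau(m_e(B))$, where
\[
  m_e(B)=\int_0^12u\av{g(e\mid(B\setminus e)[u\theta])}\,du .
\]
Submodularity gives (a).

For (b), let $\psi(u)=\av{g(e\mid B[u\theta])}$, a non-increasing function. Let
$\Delta_i(u)$ be the average, over $A=(B\setminus i)[u\theta]$, of
\[
  g(i\mid A)-g(i\mid A\cup e)=g(e\mid A)-g(e\mid A\cup i).
\]
Then $m_i(B)-m_i(B\cup e)=\int_0^12u^2\theta\Delta_i(u)\,du$ and
$\psi'(u)=-\theta\sum_{i\in B}\Delta_i(u)$. Summing over $i\in B$ gives
$-\int_0^12u^2\psi'(u)\,du\le2(\psi(0)-\psi(1))$, which proves (b).

Part (c) follows from (a), because $(B_s\cup P)[\theta]$ can be coupled to lie
inside the item set of $\bB[\zeta]\cup P[\theta]$. In (d), $\bB[\zeta]$ misses
$e$ with probability at most $(1-\theta)^{L/4}\le e^{-q/4}<1/n$.
\end{proof}

Let $\mu_\tau(w)=\omega_\tau(w)/(1+\omega_\tau(w))$. For every $w\ge0$,
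\begin{equation}\label{eq:slow}
  \mu_{\tau_{t+1}}(w)\le e^\eta\mu_{\tau_t}(w).
\end{equation}
Indeed, $\omega_{\tau_{t+1}}(w)/\omega_{\tau_t}(w)=\exp(\eta w/(2\tau_t))$,
which settles the case $w\le2\tau_t$. In the remaining case,
$\mu_{\tau_t}(w)\ge1/(1+e^{-q})\ge e^{-\eta}$.

\subsection{One Phase}

Fix a phase. Let $g_t,U_t,z_t$ be the state at the start of round $t$, with
$t=t^*+1$ denoting the end of the phase. Let $\bB_t$ be the tokens of round
$t$, and let $w_t(e)=g_t(e\mid\emptyset)$. Both $U_t$ and $w_t(e)$ are
non-increasing in $t$. Define
\[
  y_t(e)=\one\{e\in U_t\}\,\theta L\,\mu_{\tau_t}(w_t(e))\,w_t(e),\qquad
  Q=\sum_{t\le t^*}\sum_ey_t(e),\qquad
  \Lambda=\theta\sum_{t\le t^*}\
  \sum_{\text{rejected }(s,e)\in\bB_t}w_t(e).
\]
Since $\tau_1=2$, we have $\sum_ey_1(e)\le Kqe^{-q/2}\le\eta/n$. For
$e\in U_1$, let $t(e)$ be the last round $t\le t^*$ with $e\in U_t$.

\begin{lemma}\label{lem:phase}
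The following bounds hold.
\begin{enumerate}
\item[(i)] $\E Q\le e^\eta\,\E[g_{t^*+1}(\emptyset)-g_1(\emptyset)]+\eta/n$.
\item[(ii)] $\E Q\ge(1-\eta)\eta\,
(\OPT-\E g_{t^*+1}(\emptyset)-2k\tau_{\min})-\eta/n$.
\item[(iii)] $\E\Lambda\le\eta\,\E Q+\eta/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on the history before round $t$. For $e\in U_t$, let
$v_{s,e}=\av{g_t(e\mid(\bB_t\setminus\{(s,e)\})[\zeta])}$. This is at least
$w_{t+1}(e)$, and it does not depend on whether $(s,e)$ is present.
Submodularity and $\zeta\ge\theta$ give
\[
  g_{t+1}(\emptyset)-g_t(\emptyset)\ge\theta\sum_{(s,e)\in\bB_t}v_{s,e}.
\]
Condition on all tokens other than $(s,e)$, and apply Lemma~\ref{lem:odds}(c)
with $P=\emptyset$:
\[
  \E\bigl[\one\{e\in B_s\}v_{s,e}\bigr]
  =\E\left[\frac{r_e(B_s)}{1+r_e(B_s)}\,v_{s,e}\right]
  \ge\E\bigl[\mu_{\tau_t}(w_{t+1}(e))\,w_{t+1}(e)\bigr].
\]
By~\eqref{eq:slow}, the expected gain in a round $t<t^*$ is at least
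$e^{-\eta}\,\E\sum_ey_{t+1}(e)$. Sum over $t$ and add the bound on $y_1$.

(ii) If $w<(1-\eta)\tau$, then $\mu_\tau(w)\le e^{-\eta q}$. So
$\mu_\tau(w)w\ge(1-\eta)\tau(\mu_\tau(w)-e^{-\eta q})$ for every $w\ge0$. By
Lemma~\ref{lem:odds}(a), the token $(s,e)$ appears in round $t$ with
probability at most $\mu_{\tau_t}(w_t(e))$. With~\eqref{eq:small}, this gives
\begin{equation}\label{eq:revenue}
  \E Q\ge(1-\eta)\,\theta\,\E\sum_t\tau_t|\bB_t|-\frac\eta{2n}.
\end{equation}

Let $O$ be an optimal set, and note that $O\subseteq U_1$. Call $S$
\emph{tight} if $z_{t+1}(S)=(\eta/\theta)\rank(S)$. By integrality,
$\cU\setminus U_{t+1}$ is the union of the tight sets. By submodularity of the
rank, this union is tight. Therefore
\[
  \theta\sum_{t'\le t}|\bB_{t'}|\ge\theta z_{t+1}(\cU\setminus U_{t+1})
  \ge\eta\,|O\setminus U_{t+1}| .
\]
Multiply by $\tau_t-\tau_{t+1}$ for $t<t^*$ and by $\tau_{t^*}$ for $t=t^*$,
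and sum. An item that is still open at the end has $\tau_{t(e)}\le2\tau_{\min}$,
so
\begin{equation}\label{eq:closing}
  \theta\sum_t\tau_t|\bB_t|\ge\eta\sum_{e\in O}(\tau_{t(e)}-2\tau_{\min}).
\end{equation}

Suppose that $e\in U_t$ and $w_{t+1}(e)>\tau_t$. By Lemma~\ref{lem:odds}(c)
and~(d), $r_e(B_s)\ge1$ for every $s$, and yet $e$ lies in fewer than $L/4$
batches. Conditioning on the sets $B_s\setminus e$ and applying Hoeffding's
inequality shows that this has probability at most $e^{-L/8}$. So, except with
probability $Kt^*e^{-L/8}\le1/(2n)$,
\[
  \sum_{e\in O}\tau_{t(e)}\ge\sum_{e\in O}w_{t^*+1}(e)
  \ge g_{t^*+1}(O\mid\emptyset)\ge\OPT-g_{t^*+1}(\emptyset).
\]
The right side is never more than $1$. Combining this with~\eqref{eq:revenue}
and~\eqref{eq:closing} proves (ii).

(iii) The token $(s,e)$ is rejected only if it is present and $e$ is no longer
open when its turn comes. The latter event is determined by the other tokens,
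and it implies $e\notin U_{t+1}$. Given the history, the probability of
rejection is thus at most $\mu_{\tau_t}(w_t(e))\Pr(e\notin U_{t+1})$. It
follows that $\E\Lambda\le\E\sum_{e\in U_1}y_{t(e)}(e)$. By~\eqref{eq:slow},
$y_t(e)\le e^\eta y_{t-1}(e)$, and so $y_t(e)-y_{t-1}(e)\le\eta y_t(e)$. Hence
$y_{t(e)}(e)\le y_1(e)+\eta\sum_ty_t(e)$. Summing over $e$ proves (iii).
\end{proof}

\subsection{Utility of Algorithm~\ref{alg:dpm}}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Let $V=\OPT-5k\tau_{\min}$, which we may assume is positive. Let $F_i$ be the
expectation of $g(\emptyset)$ after $i$ phases, and let
$\eta'=e^{-\eta}(1-\eta)\eta$. Lemma~\ref{lem:phase}(i) and~(ii) give
$F_i-F_{i-1}\ge\eta'(V-F_i)$. Since $F_0\ge0$,
\[
  F_{1/\eta}\ge\bigl(1-(1+\eta')^{-1/\eta}\bigr)V=(1-1/e-O(\eta))V .
\]
Let $\Lambda_{\rm all}$ be the sum of $\Lambda$ over the phases. Parts (i)
and~(iii) give $\E\Lambda_{\rm all}\le\eta e^\eta F_{1/\eta}+2/n$.

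Now fix all the batches. The final $g(\emptyset)$ is the average of $f_D(R)$.
Let $R'$ consist of the accepted tokens in $R$. Expand $f_D(R)-f_D(\emptyset)$
as a sum of marginal values of tokens, in chronological order. Deleting the
rejected tokens can only increase the terms of the accepted ones. The term of a
rejected token $(s,e)$ from round $t$ has mean at most $(1+\eta)\theta w_t(e)$.
So the average of $f_D(R')$ is at least
$g(\emptyset)-(1+\eta)\Lambda_{\rm all}$.

Given the variables $\zeta$, the set $R'$ contains items independently, with
probabilities at most $x'_e=\min\{1,(1+\eta)x_e\}$. The function
$a\mapsto\av{f_D(\Ber(a))}$ is non-negative, monotone, and concave along
non-negative directions~\cite{CCPV11}. Hence
\[
  \av{f_D(\Ber(x))}\ge\frac{\av{f_D(\Ber(x'))}}{1+\eta}
  \ge\frac{g(\emptyset)}{1+\eta}-\Lambda_{\rm all}.
\]
Take expectations and apply the guarantee of swap rounding.
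\end{proof}

\section{Running Time Analysis}\label{app:time}

In this appendix, $g$ is one of the functions maintained by \dpm, and
$\tau\in[1/n,2]$.

\subsection{Three Inequalities for Random Sets}

\begin{lemma}\label{lem:conc}
Let $\psi$ be a non-increasing set function with values in $[0,M]$, and let
$P\sim\Ber(a)$. Let $X=\av{\psi(P[\rho])}$, where $\rho\le3\theta$ is a
constant or a function of $\zeta$. Then
\[
  \Pr(|X-\E X|\ge y)\le2\exp\bigl(-q^3y^2/(2M^2)\bigr).
\]
\end{lemma}

\begin{proof}
First let $\rho$ be constant, and let $N=\lfloor q^3/3\rfloor\ge q^3/4$.
Independently give each member of $P$ at most one of $N$ colors, each with
probability $\rho$. If $P_1,\dots,P_N$ are the color classes, then
$X=\E[\frac1N\sum_i\psi(P_i)\mid P]$.

The indicators $\one\{e\in P_i\}$ are independent for different $e$, and at
most one is non-zero for each $e$. They are therefore negatively associated,
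which gives $\E\prod_ie^{s\psi(P_i)/N}\le\prod_i\E e^{s\psi(P_i)/N}$ for all
real $s$~\cite{DR98}. Jensen's inequality and Hoeffding's lemma yield
$\E e^{s(X-\E X)}\le\exp(s^2M^2/(8N))$. By Jensen's inequality again, this
bound survives averaging over $\rho$. Optimizing over $s$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:sprinkle}
Let $\Psi$ be a set function with $0\le\Psi(Z)-\Psi(Z\cup e)\le d$ for all $Z$
and $e$. For $A\ge2$ and $P\sim\Ber(a)$,
\[
  \Pr\bigl(\Psi(P)\ge\av{\Psi(\Ber(a/A))}+y\bigr)\le\exp(-Ay/(2d)).
\]
\end{lemma}

\begin{proof}
Let $s=A/(2d)$. By concavity, $1-e^{-u}\ge u/A$ for $u\in[0,A/2]$. Hence
$1-a_e+a_ee^{-u}\le\exp(-a_eu/A)$ on this interval. For a one-element ground
set, this says that
\[
  \E\exp(s\Psi(P))\le\exp\bigl(s\av{\Psi(\Ber(a/A))}\bigr).
\]
Averaging over one coordinate preserves the hypothesis on $\Psi$, so the same
bound holds in general by induction. Apply Markov's inequality.
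\end{proof}

The third inequality compares a dependent random set with an independent one.
It needs a lower bound on the odds only near the outcomes in question.

\begin{lemma}\label{lem:dom}
Let $\nu$ be a distribution with full support on the subsets of a finite set,
whose odds $r_e(Z)$ are non-increasing in $Z$. Let $P\sim\Ber(a)$, where
$0<a_e<1$. Define
\[
  \cG=\Bigl\{Z:r_e(Z)\ge\frac{a_e}{1-a_e}\text{ for all }e\Bigr\},\qquad
  \cG^\circ=\Bigl\{Z:\Pr(Z\cup P\in\cG)\ge\frac12\Bigr\}.
\]
Then $\nu(\cD\cap\cG^\circ)\le2\Pr(P\in\cD)$ for every family $\cD$ that is
closed under taking subsets.
\end{lemma}

\begin{proof}
We use Harris's inequality~\cite{Har60}: under a product measure, two
non-increasing functions have non-negative covariance.

Let $h(Z)=\nu(Z)/\Pr(P=Z)$. Adding $e$ to $Z$ multiplies $h$ by
$r_e(Z)(1-a_e)/a_e$. Since $\cG$ is closed under subsets, $h(A)\le h(Z)$
whenever $A\subseteq Z\in\cG$. List the members of $\cG^\circ$ in order of
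non-increasing $h$. Let $A(Z)$ be the first one contained in $Z$, and let
$h^*(Z)=h(A(Z))$, with $h^*(Z)=0$ if there is none. Then $h^*$ is
non-decreasing, $h^*\ge h$ on $\cG^\circ$, and $h^*\le h$ on $\cG$. By Harris's
inequality,
\[
  \nu(\cD\cap\cG^\circ)\le\E\bigl[h^*(P)\one\{P\in\cD\}\bigr]
  \le\E[h^*(P)]\,\Pr(P\in\cD).
\]

Fix $A\in\cG^\circ$ and condition on $A\subseteq P$. The events $A(P)=A$ and
$P\in\cG$ are both non-increasing in the remaining coordinates, and the second
has conditional probability at least $1/2$. Harris's inequality gives
$\Pr(A(P)=A,\ P\in\cG)\ge\frac12\Pr(A(P)=A)$. Multiplying by $h(A)$ and summing
over $A$, we get
\[
  \E h^*(P)\le2\,\E\bigl[h^*(P)\one\{P\in\cG\}\bigr]\le2\,\E h(P)=2.\qedhere
\]
\end{proof}

\subsection{Sampling with a Certificate}

Assume $U\ne\emptyset$, since otherwise there is nothing to sample. For
$T\subseteq\cU$, let $g^T(S)=g(T\cup S)$. In this subsection, $r_e$ denotes the
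odds of $\pi^T=\pi_{g^T,U,\tau}$, and $p_e=r_e(\emptyset)$.

Consider the following Markov chain. In state $B$, pick $e\in U$ and
$v\in[0,1]$ uniformly. If $e\notin B$, add it when $v<b_e(B)$. If $e\in B$,
delete it when $v>1-d_e(B)$. Here
\[
  b_e(B)=\frac{\min\{p_e,\,2r_e(B)\}}{4(1+p_e)},\qquad
  d_e(B)=\frac{\min\{p_e/r_e(B),\,2\}}{4(1+p_e)}.
\]
Both numbers are at most $1/2$. Their ratio is $r_e(B)$, so $\pi^T$ is
stationary. In typical states, only the deletion probabilities depend on $B$.
This matters because Lemma~\ref{lem:odds}(b) controls influences only on items
that are present.

\begin{lemma}\label{lem:mix}
Let $T$ be a $2$-certificate, and let $N=\lceil8|U|\ln(16K)\rceil$. From any
initial state, after $2Nj$ steps the chain is within total variation distance
$2^{-j}$ of $\pi^T$.
\end{lemma}

\begin{proof}
Run two copies $B,B'$ from arbitrary states, using the same pairs $(e,v)$. It
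suffices to show that they meet within $2N$ steps with probability at least
$1/2$.

Call $S\subseteq U$ \emph{light} if
$g(e\mid T)-\av{g(e\mid T\cup S[\theta])}\le\tau/(8q)$ for all $e\in U$.
Subsets of light sets are light. Using the same pairs $(e,v)$, run a third
chain $P$ in which $r_e(\cdot)$ is replaced by $p_e$. Start it from its
stationary law, which includes items independently with probabilities
$p_e/(1+p_e)\le\min\{1,p_e\}$. By Condition~\ref{cond:cert} and
Lemma~\ref{lem:conc}, with $M=6\tau$ and $y=\tau/(16q)$, the set $P$ is light at
all times up to $2N$, except with probability $2K(2N+1)e^{-cq}\le1/16$.

Say that a step \emph{refreshes} $e$ if it picks $e$ and either
$v<p_e/(4(1+p_e))$ or $v>1-1/(4(1+p_e))$. This has probability $1/(4|U|)$.
Since $r_e\le p_e$, once $e$ has been refreshed, $e\in B\cup B'$ implies
$e\in P$ at all later times. All items are refreshed within $N$ steps, except
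with probability $1/16$. So, with probability at least $7/8$, both copies are
light from time $N$ to time $2N$.

On light sets, $r_e\ge e^{-1/8}p_e$ by Lemma~\ref{lem:odds}(a). So $b_e$ is
constant there, and $d_e$ is proportional to $1/r_e$. If $S\cup e$ is light and
$e\notin S$, then Lemma~\ref{lem:odds}(b) gives
\[
  \sum_{i\in S}\bigl|d_i(S\cup e)-d_i(S)\bigr|
  \le\frac12\sum_{i\in S}\ln\frac{r_i(S)}{r_i(S\cup e)}\le\frac18 .
\]
Suppose that $B$ and $B'$ are light. Passing from $B\cap B'$ to each of them,
one item at a time, shows that
$\sum_{i\in B\cap B'}|d_i(B)-d_i(B')|\le|B\triangle B'|/8$. No disagreement can
arise outside $B\cup B'$, and a disagreement disappears when its item is
refreshed. So one step multiplies the expectation of $|B\triangle B'|$ by at
most $1-1/(8|U|)$. The probability that the copies are light from time $N$ to
time $2N$ and still differ at the end is therefore at most
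$Ke^{-N/(8|U|)}\le1/16$.
\end{proof}

\begin{lemma}\label{lem:sample}
For $\xi\in(0,1)$, one can draw a random set whose probabilities are all within
a factor $e^{\pm\xi}$ of those of $\pi_{g,U,\tau}$, in expected time
$\poly(K,n,q,1/\xi)\cdot\exp(4q^4\kappa)$, where $\kappa=\kappa(g,U,\tau)$.
\end{lemma}

\begin{proof}
We first describe the procedure with exact averages. Note that $\kappa\le K+n$.
For $j=0,1,\dots,K+n$, test each set $T$ of size at most $j$, and stop at the
first set that passes. (If none passes, take $T=\cU$.) We require two things of
the test. Every $1$-certificate with $g(T\mid\emptyset)\le j\tau$ passes. Only
$2$-certificates with $g(T\mid\emptyset)\le2j\tau$ pass. The search then makes
at most $(\kappa+1)(K+1)^\kappa\le\exp(4q^4\kappa)$ tests, and the set that it
finds has $g(T\mid\emptyset)\le2\kappa\tau$.

Next, repeat the following trial until it succeeds. Draw $B$ from $\pi^T$ by
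running the chain from $\emptyset$, and return $B$ with probability
\[
  \exp\left(-\frac{q}{\theta\tau}\bigl(\Phi_{g^T}(B)-\Phi_g(B)\bigr)\right).
\]
Since $0\le\Phi_{g^T}-\Phi_g\le2g(T\mid\emptyset)$, this probability lies in
$[\exp(-4q^4\kappa),1]$. Its product with $\pi^T(B)$ is proportional to
$\pi_{g,U,\tau}(B)$.

It remains to control the errors. There is a fixed polynomial $N_0$ in $K,n,q$
such that, for every $T$ and $B$, the numbers $\pi^T(B)$, $b_e(B)$, $d_e(B)$
and the return probability are all at least $2^{-N_0}$. By
Lemma~\ref{lem:mix}, polynomially many steps bring the law of the chain within
a factor $e^{\pm\xi/8}$ of $\pi^T$ at every point.

Each average used above is the mean of a bounded variable that can be sampled
in polynomial time. By Hoeffding's inequality, it can be estimated in
polynomial time to any inverse polynomial accuracy, with failure probability
$2^{-N_1}$ for any polynomial $N_1$. We use fresh samples for every estimate.
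Such estimates suffice for the tests, whose thresholds have inverse polynomial
gaps: the vector $a$ in Condition~\ref{cond:cert} is $(q/\tau)$-Lipschitz in
the marginals, and for $j=0$ the condition on $g(T\mid\emptyset)$ is automatic.
They also give $b_e$, $d_e$, $1-b_e$, $1-d_e$ and the return probability to any
inverse polynomial \emph{relative} accuracy. We clip the estimates to their
known ranges. For $N_1$ large compared with $N_0$, failures of estimation and
finite precision are absorbed in this relative error.

A trial has polynomially many steps. We can therefore ensure that it returns
each $B$ with probability within $e^{\pm\xi/4}$ of the ideal value. The trials
are independent and identically distributed, so the final law is within
$e^{\pm\xi/2}$ of $\pi_{g,U,\tau}$, however many trials are made.

Finally, some test errs with probability at most $2^{K-N_1}$ times a
polynomial. Even then, there are at most $(K+n+1)2^K$ tests and at most
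$2^{N_0}$ trials in expectation. For large enough $N_1$, this event changes
each output probability by a factor of at most $e^{\xi/2}$, and it contributes
only a polynomial to the expected time.
\end{proof}

\subsection{Small Certificates Exist}

Consider one round with an arbitrary input $(g,U,\tau)$. Let
$\pi=\pi_{g,U,\tau}$, with odds $r_e$. Let $\bB$ be the tokens of the round,
$g^+$ the updated function, and $\tau^+=\tau/(1+\eta/(2q))$ the next price. The
two lemmas below make no assumption on the defect of $(g,U,\tau)$. This is why
defects do not accumulate over time.

\begin{lemma}\label{lem:heavy}
There is a set $H\subseteq U$, determined by $\bB$, with $g^+(e\mid H)\le2\tau$
for all $e\in U$. The integer $\chi=\lceil g^+(H\mid\emptyset)/\tau\rceil$
satisfies $\chi\ge|H|$ and $\Pr(\chi=j)\le\exp(-cq^5j)$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Starting from the empty set, add items of $U$ whose marginal value under $g^+$
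exceeds $2\tau$, until none is left. Let $H_{<e}$ be the set of items added
before $e$, and let $v_e=g^+(e\mid H_{<e})>2\tau$. Clearly $\chi\ge|H|$.

Suppose that $\chi=j\ge1$, so that $\sum_{e\in H}v_e\ge j\tau/2$. By
Lemma~\ref{lem:odds}(c),
$r_e(B_s\cup H_{<e})\ge\omega_\tau(v_e)\ge\exp(qv_e/(2\tau))$. By
Lemma~\ref{lem:odds}(d), each $e\in H$ is absent from at least $L/2$ batches.
Hence
\[
  \prod_{s=1}^L\frac{\pi(B_s\cup H)}{\pi(B_s)}
  =\prod_{s=1}^L\prod_{e\in H\setminus B_s}r_e(B_s\cup H_{<e})
  \ge\exp(qLj/8).
\]
For a \emph{fixed} set $H$, the left side has expectation
$(\sum_B\pi(B\cup H))^L\le2^{L|H|}$. Markov's inequality and a union bound over
sets of size at most $j$ give
$\Pr(\chi=j)\le(K+1)^j2^{Lj}e^{-qLj/8}\le\exp(-cq^5j)$.
\end{proof}

\begin{lemma}\label{lem:cert}
Fix, before the round, a set $H$ with $g(e\mid H)\le3\tau^+$ for all $e\in U$.
Then $(g^+,U,\tau^+)$ has a $1$-certificate $T$, determined by $\bB$, such that
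$H\subseteq T\subseteq H\cup U$ and $\Pr(|T\setminus H|=j)\le\exp(-cq^5j)$ for
all $j\ge1$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.}
Let $\gamma=1/(40q)$ and $J=4q$. For $T\supseteq H$, $0\le\ell\le J$ and
$e\in U$, define
\[
  a^\ell_e(T)=\min\bigl\{1,\ 2^{\ell+1-J}\omega_\tau(g^+(e\mid T))\bigr\}.
\]
Call $T$ \emph{$\ell$-good} if
\[
  g^+(e\mid T)-\av{g^+(e\mid T\cup\Ber(\theta a^\ell(T)))}\le\gamma\tau
  \qquad\text{for all }e\in U.
\]
All marginals here are at most $3\tau^+\le3\tau$. So
$a^0_e(H)\le2\cdot16^{-q}e^{2q}\le e^{-q/2}$, and $T_0=H$ is $0$-good
by~\eqref{eq:small}. Also, $\omega_{\tau^+}(w)\le2\omega_\tau(w)$ for
$w\le3\tau$, and $\gamma\tau\le\tau^+/(32q)$. So every $J$-good set is a
$1$-certificate for $(g^+,U,\tau^+)$.

Given an $\ell$-good set $T_\ell$ with $\ell<J$, let $a=a^{\ell+1}(T_\ell)$.
Start with $W=\emptyset$, and add items $e\in U$ to $W$ as long as there is one
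with
\[
  g^+(e\mid T_\ell\cup W)-\av{g^+(e\mid T_\ell\cup W\cup\Ber(\theta a))}
  >\gamma\tau .
\]
Call the result $W_\ell$, and set $T_{\ell+1}=T_\ell\cup W_\ell$. Since
$a^{\ell+1}(T_{\ell+1})\le a$, this set is $(\ell+1)$-good. Summing over the
added items shows that $(T,W)=(T_\ell,W_\ell)$ satisfies
\begin{equation}\label{eq:witness}
  g^+(W\mid T)-\av{g^+(W\mid T\cup\Ber(\theta a^{\ell+1}(T)))}
  \ge\gamma\tau|W|.
\end{equation}
Our certificate is $T_J$.

For \emph{fixed} $\ell<J$, $T\supseteq H$ and non-empty $W\subseteq U$, let
$\cE$ be the event that $T$ is $\ell$-good and~\eqref{eq:witness} holds. We
will prove that
\begin{equation}\label{eq:event}
  \Pr(\cE)\le\frac{48}\gamma\exp(-cq^6|W|).
\end{equation}
This implies the lemma. Indeed, if $|T_J\setminus H|=j$, then some $W_\ell$ has
at least $j/J$ items, and there are at most $J(K+1)^{2j}$ choices for
$(\ell,T_\ell,W_\ell)$.

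\medskip
\emph{Step 2: the tokens have too little effect on $W$.}
Let $\Gamma(S)=g(W\mid T\cup S)$. This function is non-increasing, with values
in $[0,3\tau|W|]$. For $e\in U$,
\begin{equation}\label{eq:lip}
  \Gamma(S)-\Gamma(S\cup e)=g(e\mid T\cup S)-g(e\mid T\cup S\cup W)\le3\tau .
\end{equation}
Abbreviate $a^\ell=a^\ell(T)$, $a^{\ell+1}=a^{\ell+1}(T)$ and
$w_e=g^+(e\mid T)$. Let $\rho=\eta\theta\gamma/6$. Since $\zeta$ is uniform on
an interval of length $\eta\theta$, the laws of $\zeta$ and $\zeta+\rho$ are at
total variation distance $\gamma/6$. Also,
$g^+(W\mid T)=\av{\Gamma(\bB[\zeta])}$. So~\eqref{eq:witness} implies
\begin{equation}\label{eq:shift}
  \av{\Gamma(\bB[\zeta+\rho])}
  -\av{\Gamma(\bB[\zeta]\cup\Ber(\theta a^{\ell+1}))}\ge\gamma\tau|W|/2 .
\end{equation}

\medskip
\emph{Step 3: splitting the tokens.}
The vectors $a^\ell$ and $a^{\ell+1}$ depend on $\bB$. To deal with this, split
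$\bB$ into $\bY$ and $\bZ$ by tossing a fair coin for each token. Call the
pairs in $(\{1,\dots,L\}\times U)\setminus\bY$ \emph{free}. Given $\bY$, the
set $\bZ$ has a law $\nu$ on the sets of free pairs. The odds of $(s,e)$ under
$\nu$ are $r_e(B_s)/2$, where $B_s$ is batch $s$ of $\bY\cup\bZ$. These odds
are non-increasing in $\bZ$.

The following objects depend only on $\bY$. Here $Z$ ranges over the sets of
free pairs.
\begin{align*}
  \hat w_e&=\av{g(e\mid T\cup\bY[2\zeta])},&
  \hat a_e&=\tfrac1{16}\min\bigl\{1,\ 2^{\ell+1-J}\omega_\tau(\hat w_e)\bigr\},\\
  \Psi(Z)&=\av{\Gamma(\bY[2\zeta]\cup Z[2\rho])},&
  \Psi_0&=\av{\Gamma(\bY[2\zeta]\cup\Ber(64\theta\hat a))}.
\end{align*}
Let $\cD=\{Z:\Psi(Z)\ge\Psi_0+\gamma\tau|W|/4\}$, which is closed under
subsets. Let $\bP$ contain each free pair $(s,e)$ independently with
probability $\hat a_e$. Let $\cG^\circ$ be the family of Lemma~\ref{lem:dom}
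for $\nu$ and $\bP$. Call $\bY$ \emph{balanced} if every item of $U$ has at
least $L/4$ free pairs.

We claim that, for every $\bB$ in $\cE$,
\begin{equation}\label{eq:split}
  \Pr\bigl(\bY\text{ is balanced and }\bZ\in\cD\cap\cG^\circ\bigm|\bB\bigr)
  \ge\gamma/24 .
\end{equation}
Fix such a $\bB$, and let
$X=\Psi(\bZ)-\av{\Gamma(\bY[2\zeta]\cup\Ber(\theta a^{\ell+1}))}$. The mean of
$X$ over the split is the left side of~\eqref{eq:shift}, and $X\le3\tau|W|$.
Hence $X\ge\gamma\tau|W|/4$ with probability at least $\gamma/12$.

The mean of $\hat w_e$ over the split is $w_e$. By Lemma~\ref{lem:conc},
$|\hat w_e-w_e|\le\tau/(2q)$ for all $e\in U$, except with probability
$2Ke^{-cq}$. By Hoeffding's inequality, $\bY$ is balanced except with
probability $Ke^{-L/8}$. So all three properties hold with probability at least
$\gamma/24$. Assume that they do. Then $a^\ell/32\le\hat a\le a^\ell/8$, and
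therefore
\[
  a^{\ell+1}_e\le64\hat a_e\qquad\text{and}\qquad
  \hat a_e\le\omega_\tau(w_e)/8 .
\]
The first inequality, together with the bound on $X$, gives $\bZ\in\cD$.

To see that $\bZ\in\cG^\circ$, let $P_s=\{e:(s,e)\in\bP\}$. Since $T$ is
$\ell$-good and $\hat a\le a^\ell$, the mean of
$\av{g^+(e\mid T\cup P_s[\theta])}$ over $\bP$ is at least $w_e-\gamma\tau$. By
Lemma~\ref{lem:conc}, with probability at least $1-2KLe^{-cq}\ge1/2$, this
quantity is at least $w_e-\tau/(2q)$ for all $s$ and $e$. In that case
Lemma~\ref{lem:odds}(c) gives
\[
  \frac{r_e(B_s\cup P_s)}2\ge\frac{\omega_\tau(w_e)}4\ge2\hat a_e
  \ge\frac{\hat a_e}{1-\hat a_e}.
\]
So $\bZ\in\cG^\circ$, and~\eqref{eq:split} is proved.

\medskip
\emph{Step 4: conditioning on $\bY$.}
Fix a balanced $\bY$. Lemma~\ref{lem:dom} gives
$\nu(\cD\cap\cG^\circ)\le2\Pr(\bP\in\cD)$. Let $A=\rho L/(256\theta)$. This
equals $\eta q^3/61440$, which is at least $2$.

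Suppose that we include each free pair $(s,e)$ with probability $\hat a_e/A$,
and then thin at rate $2\rho$. Items then appear independently, and $e$ appears
with probability at least
\[
  1-\exp\left(-\frac L4\cdot\frac{2\rho\hat a_e}A\right)
  =1-\exp(-128\theta\hat a_e)\ge64\theta\hat a_e .
\]
So, at inclusion probabilities $\hat a_e/A$, the mean of $\Psi$ is at most
$\Psi_0$. By~\eqref{eq:lip}, one token changes $\Psi$ by at most $6\rho\tau$.
Lemma~\ref{lem:sprinkle} now gives
\[
  \Pr(\bP\in\cD)\le\exp\left(-\frac{A\gamma\tau|W|/4}{12\rho\tau}\right)
  =\exp\left(-\frac{L\gamma|W|}{12288\,\theta}\right)\le\exp(-cq^6|W|).
\]
Averaging over $\bY$ and comparing with~\eqref{eq:split}
proves~\eqref{eq:event}.
\end{proof}

\subsection{Running Time of Algorithm~\ref{alg:dpm}}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\kappa_t=\kappa(g_t,U_t,\tau_t)$ be the defect in round $t$ of some phase
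of \dpm. We claim that
\begin{equation}\label{eq:moment}
  \E\exp(4q^4\kappa_t)\le4 .
\end{equation}
For $t\le2$ we have $\tau_t\ge3/2$, so all odds are at most $e^{-q/3}$. The
empty set is then a $1$-certificate by~\eqref{eq:small}, and $\kappa_t=0$.

For $t\ge3$, apply Lemma~\ref{lem:heavy} to round $t-2$ to obtain $H$ and
$\chi$. Then $g_{t-1}(e\mid H)\le2\tau_{t-2}\le3\tau_t$ for all $e\in U_{t-1}$.
Condition on the history, and apply Lemma~\ref{lem:cert} to round $t-1$. This
gives a $1$-certificate $T$ for $(g_t,U_{t-1},\tau_t)$. It is also a
$1$-certificate for $(g_t,U_t,\tau_t)$, because $U_t\subseteq U_{t-1}$. With
$\chi'=|T\setminus H|$, we have
\[
  |T|\le\chi+\chi',\qquad
  g_t(T\mid\emptyset)\le\chi\tau_{t-2}+3\chi'\tau_t\le(2\chi+3\chi')\tau_t .
\]
Hence $\kappa_t\le2\chi+3\chi'$. For large $q$ we have
$1+\sum_{j\ge1}\exp(12q^4j-cq^5j)\le2$. Applying this first to $\chi'$, given
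the history, and then to $\chi$ proves~\eqref{eq:moment}.

The mechanism draws $Lt^*/\eta\le q^8$ batches. Draw each of them by
Lemma~\ref{lem:sample}, with $\xi=\min\{\eps/4,\eta\}/q^8$. Since
$\tau_{\min}\le1$ implies $1/\eps\le n$, the number $1/\xi$ is polynomially
bounded. Every sequence of batches then has probability within
$\exp(\pm\min\{\eps/4,\eta\})$ of its probability under \dpm, and hence so does
every output. In particular, \eqref{eq:moment} holds for the implementation
with $4e^\eta$ in place of $4$. So the sampler takes expected time
$\poly(K,n,1/\eta)$ in total. All other steps take polynomial time.
\end{proof}

\section{Proofs of the Knapsack Guarantee and the Lower Bound}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:knapsack}]
Write $\sigma(S)$ for the cost of $S$, and let
$I=\lceil\log_{1+\eta}(K/\eta)\rceil$. We first define a public family of
matroids. Choose an allowed set $G$ with $|G|\le1/\eta$, and let
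$\beta=1-\sigma(G)$. Among the items outside $G$, let $V_0$ contain those of
cost at most $\eta\beta/K$. For $1\le i\le I$, let $V_i$ contain the remaining
ones with cost in $(\beta(1+\eta)^{-i},\beta(1+\eta)^{1-i}]$. Choose integers
$y_1,\dots,y_I\ge0$ with sum at most $(1-\eta)I/\eta$. A set is independent if
it is contained in $G\cup V_0\cup\dots\cup V_I$ and has at most
$\lfloor y_i\eta(1+\eta)^{i-1}/I\rfloor$ items from $V_i$ for each $i\ge1$.
Such a set costs at most $\sigma(G)+\eta\beta+(1-\eta)\beta=1$. Hence each of
these partition matroids has rank at most $k$. Their number $N$ satisfies
$\ln N=O(\eta^{-2}\ln(K/\eta))$.

One of the matroids has optimum at least $(1-4\eta)\OPT$. To see this, order an
optimal set $O$ greedily, and let $v_e$ be the marginal values in this order.
Let $G$ be the first $\min\{|O|,1/\eta\}$ items. If $G=O$, we are done.
Otherwise, each $e\in O\setminus G$ has $v_e\le\eta\OPT$. Remove items from
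$O\setminus G$ in increasing order of $v_e/\sigma(e)$, until at least a
$3\eta$ fraction of its cost is gone. The removed values $v_e$ sum to at most
$4\eta\OPT$. So the remainder $O'$ has $f_D(G\cup O')\ge(1-4\eta)\OPT$ and
$\sigma(O')\le(1-3\eta)\beta$. The integers
$y_i=\lceil(1+\eta)I\sigma(O'\cap V_i)/(\eta\beta)\rceil$ sum to at most
$(1-\eta)I/\eta$, and they make $G\cup O'$ independent.

Let a \emph{run} pick one of the $N$ matroids uniformly, apply
Theorem~\ref{thm:main} with privacy parameter $\eps/6$, and score the result
$S$ by $f_D(S)$ plus Laplace noise of scale $6/(\eps n)$. A run is
$(\eps/3)$-differentially private. Perform independent runs, stopping after
each one with probability $\eta^2/N$, and return the set with the highest
score. The random stopping theorem of~\cite{LT19} states that this procedure at
most triples the privacy parameter of a run, for any stopping probability.

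Let $V$ be the expected value of $f_D(S)$ on the matroid found above. Since
$f_D(S)\le\OPT$, a run has $f_D(S)\ge V-\eta\OPT$ with probability at least
$\eta/N$. The probability of stopping without such a run is at most $\eta$. The
expected largest noise, in absolute value, is $O(\ln(N/\eta)/(\eps n))$, which
is absorbed by the additive term in~\eqref{eq:main}. The expected number of
runs is $N/\eta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
Let $\cX=\cU\cup\{\bot\}$, and let $f_D(S)$ be the fraction of records that lie
in $S$. Draw $v_1,\dots,v_k$ independently and uniformly from $\cU$. Let $D$
contain $s$ copies of each $v_i$, padded with $\bot$, so that $\OPT=ks/n$. Form
$D_{-i}$ by replacing the $i$-th group of copies with $\bot$. Since $D_{-i}$ is
independent of $v_i$, privacy gives
\[
  \Pr(v_i\in\cA(D))\le e^{\eps s}\Pr(v_i\in\cA(D_{-i}))
  \le e^{\eps s}\,\frac kK\le\frac14 .
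\]
Thus $\E f_D(\cA(D))\le ks/(4n)$ on average over $D$, and hence for some $D$.
\end{proof}

\end{document}
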